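# Similarity Search with Total Recall using TCAMs: the Optimal Width Exponent for Large Approximation Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A ternary content addressable memory (TCAM) compares a key with all of its stored rows over $\{0,1,*\}$ at once. Shinde, Goel, Gupta and Dutta showed that, with ternary locality sensitive hashing (TLSH), one lookup in a TCAM of polylogarithmic width finds an approximate near neighbor among $n$ Euclidean points. We ask for the width needed for *total recall*: for each query, with good probability, the matching rows must name every point within distance $1$ and no point beyond distance $c$.

Suppose that each point owns $r$ rows and each query makes $\ell$ lookups. For $c\ge2$ and $r\ell\le\ln n$, we show that width $n^{(1+o(1))/(2r\ell c^2\ln c)}\operatorname{polylog}n$ suffices, where $o(1)\to0$ as $c\to\infty$. For $60\le c\le\sqrt{\ln n}$, we prove a lower bound for arbitrary encodings whose exponent has the same leading constant. The construction uses TLSH unchanged and only chooses the table in which each point is stored. In high dimension, encodings that ignore the rest of the database need an exponent larger by a factor of about $2\ln c$. We also deduce that, for fixed large $c$, the worst-case dimension needed to embed $n$ Euclidean points in $\ell_\infty$ with distortion $c$ is $n^{(1+o(1))/(2c^2\ln c)}$.

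## 1. Introduction

Many uses of similarity search need all the objects that resemble a query. Duplicate removal, similarity joins and density based clustering are examples. In high dimensions the usual tool is locality sensitive hashing (LSH) [2], whose query time is polynomial in the size $n$ of the database.

Shinde et al. [1] moved this search into associative hardware. Their TLSH functions project a point on a Gaussian direction and label consecutive intervals of the line $0,*,1,*$. The wildcard intervals make a mismatch between nearby points very unlikely. For fixed $c>1$, one lookup in a TCAM of polylogarithmic width then solves the $(1,c)$-Near Neighbor problem. They also observe that returning every matching row extends the method to the $(1,c)$-Similarity Search problem, or $(1,c)$-SS.

Their analysis bounds the probability of missing one given neighbor. A query may have $n$ neighbors, and a union bound over them raises the width to about $n^{1/(c^2-1)}$. With $r$ rows per point and $\ell$ lookups, the exponent can be divided by $k=r\ell$.

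In this paper we determine how far that exponent can be lowered when $c$ is large. The table gives the exponent of $n$ in the width, ignoring polylogarithmic factors. A scheme is *oblivious* if it encodes each point and query without looking at the rest of the database.

| Schemes | Achievable | Necessary |
|---|---|---|
| Oblivious | $1/(k(c^2-1))$, from [1] by a union bound | $1/(kc^2)$, Theorem 6 |
| Arbitrary | $1/(k\beta(c))$, Theorem 4 | $1/(k\beta^+(c))$, Theorem 6 |

Here $\beta$ and $\beta^+$ are explicit, and both equal $(2+o(1))c^2\ln c$. The upper bounds assume $c\ge2$ and $k\le\ln n$. The oblivious lower bound assumes $c\ge2$ and large dimension, and the general one assumes $60\le c\le\sqrt{\ln n}$.

Thus, for fixed $c$ and $k$, no encoding gives total recall at polylogarithmic width. On the other hand, the union bound exponent can be improved by a factor that grows with $c$. This needs no new hash functions. We draw $O(\log n)$ TLSH tables side by side and store each point in just one of them.

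To see why the choice of table helps, consider two databases. The first consists of $n$ generic points on a high dimensional unit sphere around the query. Every table loses a few of them, but these can be moved to another table. The second is a fine net of a ball of radius $c$ in $\mathbb R^d$. Here every point is close to the boundary of many query balls, and moving points does not help. But such a net has roughly $c^d$ points, so $d$ is only about $\ln n/\ln c$. Our main lemma is an entropy inequality showing that the second example is essentially the worst one.

The same theorem embeds any $n$ Euclidean points in $\ell_\infty$ with distortion about $c$ and dimension $n^{1/\beta(c)}\operatorname{polylog}n$, for $2\le c\le\sqrt{\ln n}$ (Theorem 7). Random projection, the best earlier method we know of, gives dimension $n^{O(1/c^2)}$.

### 1.1 Organization

Section 2 defines the model. Section 3 constructs the rule that places points in tables. Section 4 applies it to similarity search, proves the lower bounds and derives the embedding theorem. Section 5 discusses related work, and Section 6 concludes.

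## 2. Preliminaries

Throughout, $L=\ln n$, and $n$ exceeds a suitable absolute constant. We write $\|\cdot\|$ for the Euclidean norm and $x_+=\max(x,0)$. Two ternary words *mismatch* in a column if one has $0$ there and the other has $1$. They *match* if they mismatch in no column.

**Definition 1 (scheme).** A $(w,r,\ell)$-scheme for $S\subset\mathbb R^d$ uses shared randomness to assign $r$ *rows* to each $s\in S$ and, measurably, $\ell$ *keys* to each $q\in\mathbb R^d$. Rows and keys lie in $\{0,1,*\}^w$. The point $s$ is *reported* for $q$ if one of its rows matches one of the keys of $q$.

All words may depend on the whole of $S$, so adaptively chosen keys are included. The scheme is *oblivious* if the words of a point or query depend only on that point or query and on the randomness.

**Definition 2 ($(1,c)$-SS).** A point is *near* $q$ if it is within distance $1$ of $q$, and *far* if its distance exceeds $c$. A scheme solves $(1,c)$-SS with error $\epsilon$ if, for each $q$, with probability at least $1-\epsilon$ it reports all near points and no far point.

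**Definition 3 (TLSH [1]).** Fix $\delta>0$. Draw a standard Gaussian $a\in\mathbb R^d$ and a uniform $b\in[0,4\delta)$. Let $h(x)$ be $0,*,1,*$ according as $\lfloor(\langle a,x\rangle+b)/\delta\rfloor$ is $0,1,2,3$ modulo $4$.

In [1] the shift lies in $(0,2\delta)$. The two versions differ only by a random exchange of $0$ and $1$.

Our exponent is governed by
$$\beta(c)=\sum_{t\ge1}\left(\frac{(c-\sqrt{t-1})_+^2}{t}-1\right)_+ .$$
The first term is $c^2-1$, and the second is positive once $c>1+\sqrt2$. For example, $\beta(10)\approx238$. Only terms with $t\le c^2$ can be positive. For these, $c^2-2c\sqrt t\le(c-\sqrt{t-1})^2\le c^2$, which gives
$$c^2(2\ln c-5)\le\beta(c)\le c^2(2\ln c+1).$$

Let $\gamma$ be the standard Gaussian measure. For a random vector $g$ and a finitely valued $Y$, put $D(g\mid Y)=\mathbb E\,\mathrm{KL}(\mathrm{Law}(g\mid Y)\,\|\,\gamma)$. Information is measured in nats. For finitely valued $Z$,
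$$\mathbb E\big\|\mathbb E[g\mid Y]\big\|^2\le2D(g\mid Y),\qquad D(g\mid Y,Z)=D(g\mid Y)+I(g;Z\mid Y).\tag{1}$$
The inequality is the variational formula for relative entropy with a linear test function. The identity is the chain rule.

We use four standard facts. In the last three, $X$ and $X'$ are independent with law $N(0,\sigma^2I)$.

- **(F1)** [12] If $(X_t)$ is a stationary reversible chain on a finite set and $f$ maps its states to $\mathbb R^d$, then $\mathbb E\|f(X_t)-f(X_0)\|^2\le t\,\mathbb E\|f(X_1)-f(X_0)\|^2$.
- **(F2)** [15] If $A$ and $B$ are at distance at least $u$, then $\Pr[X\in A]\Pr[X\in B]\le e^{-u^2/(4\sigma^2)}$.
- **(F3)** [16] If $f$ is $\lambda$-Lipschitz, then $\Pr[|f(X)-\mathbb Ef(X)|\ge u]\le2e^{-u^2/(2\lambda^2\sigma^2)}$.
- **(F4)** [17] If $0<\rho<1$ and $Y=\rho X+\sqrt{1-\rho^2}X'$, then $\Pr[Y\in A,X\in B]\ge(\Pr[X\in A]\Pr[X\in B])^{1/(1-\rho)}$.

Running times count real arithmetic operations and random samples.

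## 3. Design and Analysis of a Placement Rule

Fix $c\ge2$ and an integer $1\le k\le L$. Define $y>0$ and $m$ by
$$\frac{y^2}{2}=\frac{L}{k\beta(c)}+25\ln L,\qquad m=\left\lfloor\tfrac12L^3e^{y^2/2}\right\rfloor.\tag{2}$$
Since $\beta(c)\ge3$, we have $2\le y\le\sqrt L$.

A *table* $G$ consists of $k$ blocks of $m$ directions each, all independent standard Gaussian vectors. A pair $(s,q)$ with $\|s-q\|\le1$ is *stretched* by $G$ if every block contains a direction $a$ with $|\langle a,s-q\rangle|>cy$. Only stretched pairs will be able to cause false negatives.

**Theorem 1.** *Let $S,Q\subset\mathbb R^d$ be finite and nonempty, with $|S|\le n$. There is a random pair $(G,S')$ with the following properties.*

1. *$G$ has the distribution of a table.*
2. *Always $S'\subseteq S$ and $|S'|\ge|S|/2$.*
3. *For each $q\in Q$, the probability that $G$ stretches $(s,q)$ for some $s\in S'$ is at most $4L^{-3}$.*

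*The pair can be sampled in time polynomial in $n$, $d$ and $|Q|$.*

We first compare this with the union bound. A fixed pair is stretched with probability at most $(2me^{-c^2y^2/2})^k$. So if $\beta(c)$ is replaced in (2) by its first term $c^2-1$, the theorem holds with $S'=S$. The other terms of $\beta(c)$ are gained by setting some points aside. The $t$-th term comes from the $t$-th step of a random walk in the next lemma.

**Lemma 2.** *Let $(s,q,g)$ be a random element of $S\times Q\times\mathbb R^d$ with $\|s-q\|\le1$ almost surely. Suppose that $D(g\mid s)\le\kappa$, $D(g\mid q)\le\kappa$ and $\mathbb E\langle g,s-q\rangle\ge W$. Then*
$$\ln|S|\ \ge\ \sum_{t\ge1}\left(\frac{\big(W-\sqrt{2\kappa(t-1)}\big)_+^2}{2t}-\kappa\right)_+ .$$

*Proof.* Regard $S$ and $Q$ as the two sides of a bipartite graph. Draw $X_0$ from the law of $s$, and continue with fresh randomness at each step:

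- For odd $t$, draw $(X_t,g_t)$ from the law of $(q,g)$ given $s=X_{t-1}$.
- For even $t$, draw $(X_t,g_t)$ from the law of $(s,-g)$ given $q=X_{t-1}$.

Then $(X_{t-1},X_t,g_t)$ is distributed as $(s,q,g)$ for odd $t$ and as $(q,s,-g)$ for even $t$. In both cases
$$\mathbb E\langle g_t,X_{t-1}-X_t\rangle\ge W,\qquad D(g_t\mid X_{t-1})\le\kappa,\qquad D(g_t\mid X_t)\le\kappa.\tag{3}$$

*Displacement.* We claim that
$$\mathbb E\|X_0-X_t\|^2\le t.\tag{4}$$
The walk is reversible with respect to the equal mixture of the laws of $s$ and $q$. For odd $t$, a $t$-step walk started from the law of $q$ is the time reversal of one started from the law of $s$. Both therefore have the mean square displacement of the stationary walk, and (F1) gives (4).

For even $t$, apply (F1) to the stationary reversible chain $X_0,X_2,X_4,\dots$. Given $X_1$, the points $X_0$ and $X_2$ are independent and identically distributed. Hence
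$$\mathbb E\|X_0-X_2\|^2=2\,\mathbb E\|X_0-\mathbb E[X_0\mid X_1]\|^2\le2\,\mathbb E\|X_0-X_1\|^2\le2,$$
and (4) follows.

*Total information.* Put $I_t=I(X_0;g_t\mid X_t)$. Given $X_{t-1}$, the pair $(X_t,g_t)$ is independent of $X_0$. Therefore
$$I(X_0;X_{t-1})\ge I(X_0;X_t,g_t)=I(X_0;X_t)+I_t.$$
Summing over $t$ gives
$$\sum_{t\ge1}I_t\le H(X_0)\le\ln|S|.\tag{5}$$

*Information in one step.* The same conditional independence gives $\mathbb E[g_t\mid X_0,X_{t-1}]=\mathbb E[g_t\mid X_{t-1}]$. By (1) and (3), this vector has mean square at most $2\kappa$. So Cauchy–Schwarz and (4) give
$$|\mathbb E\langle g_t,X_0-X_{t-1}\rangle|\le\sqrt{2\kappa(t-1)}.$$
Together with (3), this yields
$$\mathbb E\langle g_t,X_0-X_t\rangle\ge W-\sqrt{2\kappa(t-1)}.$$
On the other hand, conditioning on $(X_0,X_t)$ and using (1), (3) and (4),
$$\mathbb E\langle g_t,X_0-X_t\rangle\le\sqrt{2D(g_t\mid X_0,X_t)}\cdot\sqrt t\le\sqrt{2t(\kappa+I_t)}.$$
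Since also $I_t\ge0$, the quantity $I_t$ is at least the $t$-th term in the statement. Now apply (5). ∎

Consider the bipartite graph of stretched pairs on $S$ and $Q$. We show next that it has a light vertex cover.

**Lemma 3.** *Weight the vertices by probability measures $\mu$ on $S$ and $\pi$ on $Q$. For a random table, the expected minimum weight of a vertex cover of the stretched pairs is at most $L^{-3}$.*

*Proof.* By max-flow min-cut, the minimum weight equals the maximum total mass of a nonnegative function $M_G$ on stretched pairs satisfying
$$\sum_qM_G(s,q)\le\mu(s),\qquad\sum_sM_G(s,q)\le\pi(q).$$
Fix a maximizer for each of the finitely many possible graphs. Suppose that the expected mass $\theta$ exceeds $L^{-3}$.

Draw $(G,s,q)$ from the probability measure $\theta^{-1}M_G(s,q)\Pr[dG]$. In each block choose the first direction $a$, and a sign, such that $\langle\pm a,s-q\rangle>cy$. Let $g$ be the sum of these $k$ signed directions divided by $\sqrt k$. With $\kappa_0=ky^2/2$, we always have
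$$\langle g,s-q\rangle>\sqrt k\,cy=c\sqrt{2\kappa_0}.$$

There are $(2m)^k$ ways to choose the indices and signs. Each fixed choice yields a standard Gaussian vector under the original law of $G$. Hence, for every Borel set $A$ and every $q_0\in Q$,
$$\Pr[g\in A,\ q=q_0]\le\theta^{-1}(2m)^k\,\gamma(A)\,\pi(q_0).$$
By (2), the logarithm of $\theta^{-1}(2m)^k$ is at most $\kappa:=\kappa_0+6k\ln L$. Thus
$$D(g\mid q)=\mathrm{KL}(\mathrm{Law}(g,q)\,\|\,\gamma\otimes\pi)-\mathrm{KL}(\mathrm{Law}(q)\,\|\,\pi)\le\kappa.$$
In the same way, $D(g\mid s)\le\kappa$.

Lemma 2 now gives $L\ge\sum_{t\le c^2}\phi_t(\kappa)_+$, where
$$\phi_t(u)=\frac{\big(c\sqrt{\kappa_0}-\sqrt{u(t-1)}\big)_+^2}{t}-u.$$
At $u=\kappa_0$ the sum of the positive parts is $\kappa_0\beta(c)$. For $u\ge\kappa_0$ we have $|\phi_t'(u)|\le c/\sqrt t+1$. Over $t\le c^2$, these derivative bounds add up to at most $3c^2\le4(c^2-1)\le4\beta(c)$. Therefore
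$$L\ge\kappa_0\beta(c)-24k\beta(c)\ln L=L+k\beta(c)\ln L,$$
a contradiction. ∎

**Proof of Theorem 1.** We use multiplicative weights to pass from an average query to every query. Put $\eta=L^{-3}$ and $N=\lceil\eta^{-1}\log_2(2|Q|)\rceil$. Let $\mu$ be uniform on $S$, and give each query the initial weight $1$. Perform $N$ rounds of the following.

1. Let $\pi$ be proportional to the current weights. Draw a fresh table and compute a minimum weight vertex cover $C$.
2. If $\mu(C\cap S)\le1/2$, put $S'=S\setminus C$ and mark the queries in $C$. Otherwise put $S'=S$ and mark all queries.
3. Double the weights of the queries marked in this round.

In each round, an unmarked query forms no stretched pair with $S'$. The marked queries have $\pi$-measure at most twice the weight of $C$. By Lemma 3, a round multiplies the total query weight by at most $1+2\eta$ in conditional expectation.

Let $N_q$ be the number of rounds in which $q$ is marked. Then
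$$2^{\mathbb EN_q}\le\mathbb E\,2^{N_q}\le|Q|(1+2\eta)^N,$$
so $\mathbb EN_q\le\log_2|Q|+3\eta N\le4\eta N$.

Output the table and the set $S'$ of an independent, uniformly chosen round. This pair has all three properties. Each round takes one minimum cut computation. ∎

## 4. Approximate Similarity Search

### 4.1 The $(1,c)$-SS problem

Let $k=r\ell$, take $y$ and $m$ from (2), and put $\delta=cy$. Index the blocks of a table by pairs $(u,v)$ with $u\le r$ and $v\le\ell$. The algorithm uses a finite set $Q$ of representative queries, specified in the proof.

**Algorithm B**

- **Pre-processing.** Apply Theorem 1 to $Q$ and the points not yet placed, and place $S'$ in the resulting table. Do this $J=\lfloor\log_2n\rfloor+1$ times, which places every point. If no points remain, simply draw a table. Give every direction an independent shift, so that it defines a TLSH function and one column. Row $u$ of a point holds its hash values in the blocks $(u,\cdot)$ of its own table, and $*$ elsewhere.
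- **Query lookup.** Key $v$ holds the hash values of the query in the blocks $(\cdot,v)$ of all tables, and $*$ elsewhere. Return all matches.

**Theorem 4.** *Let $S\subset\mathbb R^d$ have $n$ points, let $c\ge2$, and let $k=r\ell\le\ln n$.*

1. ***Width.** There is a $(w,r,\ell)$-scheme solving $(1,c)$-SS with error at most $1/\ln n$ and*
$$w\le(\ln n)^{30}\,n^{1/(k\beta(c))}.$$
*Its keys are formed by evaluating $w$ independent TLSH functions on the query.*
2. ***Polynomial pre-processing.** Let $0<\epsilon\le1$, and suppose that $c'=(c-2)/(1+\epsilon)\ge2$. Then the same holds with $\beta(c')$ in place of $\beta(c)$, and with pre-processing time $n^{O(1/\epsilon^2)}\operatorname{poly}(d)$.*

Part 1 makes no claim about pre-processing time. Part 2 loses a factor in the exponent that tends to $(1+\epsilon)^2$ as $c$ grows.

Before the proof, we record what this theorem and Theorem 6 give at width $(\ln n)^C$, for any fixed $C\ge31$.

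- **Rows and lookups.** For $60\le c\le\sqrt{\ln n}$, the least product $r\ell$ that suffices for every database is $\Theta\big(\lceil\ln n/(c^2\ln c\,\ln\ln n)\rceil\big)$.
- **One row and one lookup.** The best approximation factor is $\Theta(\sqrt{\log n}/\log\log n)$. Oblivious schemes need $\Omega(\sqrt{\log n/\log\log n})$.

We need the following form of the collision estimates of [1].

**Lemma 5.** *Let $h$ be a TLSH function with $\delta=cy$ and $y\ge2$.*

1. *If $h(x)$ and $h(x')$ mismatch, then $|\langle a,x-x'\rangle|>\delta$.*
2. *The symbols $h(x)$ and $h(x')$ differ with probability at most $\|x-x'\|/\delta$.*
3. *If $\|x-x'\|\ge c$, they mismatch with probability at least $p:=e^{-y^2/2}/(100y^3)$.*

*Proof.* Put $U=|\langle a,x-x'\rangle|$. Part 1 holds because a wildcard interval separates each $0$-interval from each $1$-interval. Given $a$, the two projections lie in different intervals with probability at most $U/\delta$. This gives part 2.

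Given $a$, the mismatch probability is $\frac12\big(1-|(U\bmod4\delta)-2\delta|/\delta\big)_+$. It is at least $1/(2y^2)$ when
$$U\bmod4\delta\in[\delta(1+y^{-2}),\ \delta(3-y^{-2})].$$
Starting from $u_0=\delta(1+y^{-2})$, these values fill at least the first $3/8$ of each period. The density of $U$ is decreasing, so they have probability at least $\frac38\Pr[U\ge u_0]$. Integrating the Gaussian density over $[y+1/y,\,y+2/y]$ gives
$$\Pr[U\ge u_0]\ge\Pr\big[|N(0,1)|\ge y+1/y\big]\ge\frac{2e^{-5/2}}{y\sqrt{2\pi}}\,e^{-y^2/2}.$$
Part 3 follows because $\frac38e^{-5/2}/\sqrt{2\pi}>1/100$. ∎

**Proof of Theorem 4.** Since $J\le2L$ and $k\le L$, the width is
$$w=Jkm\le L^5e^{y^2/2}=L^{30}n^{1/(k\beta(c))}.$$
Conditioned on the earlier steps, each table has the standard distribution. So the $w$ hash functions are independent TLSH functions.

Row $u$ of a point and key $v$ can mismatch only in block $(u,v)$ of that point's table. Hence a point is unreported exactly when its hash values mismatch those of the query in every block of its table. Fix a query $q$.

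*False positives.* A far point has no mismatch in a given block with probability at most $e^{-pm}$. We have $pm\ge L^3/(400y^3)\ge2L$. Take a union bound over all points and all $Jk$ blocks of all tables. It shows that a far point is reported with probability at most $2L^2/n$, however the points were placed.

*False negatives in part 1.* For each nonempty $T\subseteq S$, the queries whose set of near points is exactly $T$ form a bounded set. Choose a finite $1/(wL^2)$-net inside each such set, and let $Q$ be the union of these nets.

If $q$ has a near point, some $q'\in Q$ has the same near points and satisfies $\|q-q'\|\le1/(wL^2)$. By Lemma 5(2), the two queries have identical hash values except with probability $L^{-2}$. When the values are identical, Lemma 5(1) shows that an unreported near point $s$ makes $(s,q')$ stretched in the table of $s$. By Theorem 1, this has probability at most $4JL^{-3}\le8L^{-2}$. The total error is at most $9L^{-2}+2L^2/n\le1/L$.

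*Part 2.* Define $y$ and $m$ by (2) with $c'$ in place of $c$, but keep $\delta=cy$. The width and false positive estimates hold as before, with $\beta(c')$ in the width.

Let $Q$ consist of all averages of $\lceil\epsilon^{-2}\rceil$ points of $S$, with repetitions allowed. Apply Theorem 1 with parameter $c'$ to the points and representatives scaled by $1/(1+\epsilon)$. In the original scale, it concerns pairs at distance at most $1+\epsilon$ and the threshold $(c-2)y$. Since $|Q|\le n^{\lceil\epsilon^{-2}\rceil}$, the running time is as claimed.

Let $T\ne\emptyset$ be the set of points near $q$. The smallest ball containing $T$ has radius at most $1$, and its center is a convex combination of $T$. The average of $\lceil\epsilon^{-2}\rceil$ independent samples from this combination has mean square distance at most $\epsilon^2$ from the center. So some $q'\in Q\cap\operatorname{conv}T$ is within $1+\epsilon$ of all of $T$; compare [18]. By convexity, $\|q-q'\|\le1$.

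Except with probability $2we^{-2y^2}\le L^{-2}$, every direction satisfies $|\langle a,q-q'\rangle|\le2y$. A mismatch between $q$ and $s\in T$ then implies $|\langle a,s-q'\rangle|>(c-2)y$. So an unreported near point again forms a stretched pair with $q'$, and the same error bound follows. ∎

### 4.2 Lower bounds

Put
$$\beta^+(c)=2c^2\left(\frac{\ln c+1}{\ln c-2}\right)^2\ln(3c\ln c)=2c^2\big(\ln c+\ln\ln c+O(1)\big).$$

**Theorem 6.** *Let $k=r\ell$.*

1. ***Arbitrary schemes.** Let $60\le c\le\sqrt{\ln n}$. There is an $n$-point set $S$, in dimension at most $\ln n$, with the following property. Suppose that for each query, with probability at least $2/3$, a $(w,r,\ell)$-scheme reports all near points and at most $\sqrt n$ far points. Then*
$$(2w)^k\ge\tfrac14\,n^{1/\beta^+(c)}.$$
2. ***Oblivious schemes.** Let $c\ge2$, and let $d$ be large enough in terms of $n$ and $c$. An oblivious scheme that solves $(1,c)$-SS with error $1/3$ on every $n$-point subset of $\mathbb R^d$ satisfies*
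$$(2w)^k\ge\tfrac14\,n^{1/c^2}.$$

Part 1 shows that the leading term of the exponent cannot be improved even by filtering out $\sqrt n$ false positives afterwards.

**Proof of Theorem 6.** If $s$ is unreported for $q$, each of the $k$ row–key pairs has a mismatch. Record, for each pair, a mismatching column and the bit that the row holds there. Call this list a *certificate*. There are at most $(2w)^k$ certificates. The pairs $(s,q)$ for which a given certificate is valid form a product set, and all of them are unreported.

*Part 1.* Put $\epsilon=1/\ln c\le1/4$ and $d=\lfloor L/\ln(3c/\epsilon)\rfloor$. The ball of radius $c$ about the origin has an $\epsilon$-net of size at most $(3c/\epsilon)^d\le n$. Add arbitrary points to obtain $S$. For $x$ in the ball, let $s(x)$ be a nearest net point.

Let $x$ and $q$ be independent with law $N(0,\sigma^2I)$, where $\sigma^2=(1+\epsilon)^2c^2/(2d)$. Then $\mathbb E\|x\|^2<0.8c^2$ and $\mathbb E\|x-q\|^2=(1+\epsilon)^2c^2$. By Chebyshev's inequality,
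$$\|x\|\le c,\qquad\|q\|\le c,\qquad\|x-q\|>c+2\epsilon\tag{6}$$
hold except with probability $O(1/(\epsilon^2d))$. This tends to $0$ as $n$ grows, uniformly for $c\le\sqrt L$. Under (6), the point $s(x)$ is far from $q$.

A ball of radius $\epsilon$ has volume at most $(2\pi e\epsilon^2/d)^{d/2}$. So it contains $x$ with probability at most $(e\epsilon^2/(d\sigma^2))^{d/2}\le(3\epsilon/c)^d$. Since $n<(3c/\epsilon)^{d+1}$, the probability that $s(x)$ lies in a given set of at most $\sqrt n$ points is at most
$$(3c/\epsilon)^{1/2}(27\epsilon/c)^{d/2}.$$
This also tends to $0$ uniformly.

Call a query *good* if the scheme meets its guarantee on it. Fix the randomness of the scheme so that $q$ is good with probability at least $2/3$. By the two estimates above, with probability at least $1/2$ the query $q$ is good, $\|x\|\le c$, and $s(x)$ is unreported.

Certificates cover this event by at most $(2w)^k$ product sets $A\times B$. Here $A$ consists of the $x$ in the ball for which the rows of $s(x)$ carry the certificate's bits. The set $B$ consists of the good queries whose keys carry the opposite bits.

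A good query misses no near point, so $A$ and $B$ are at distance at least $1-\epsilon$. By (F2), $(2w)^k\ge\frac12e^{(1-\epsilon)^2/(4\sigma^2)}$. Part 1 now follows from
$$e^{(1-2\epsilon)^2/(4\sigma^2)}=\exp\left(\frac{(1-2\epsilon)^2d}{2(1+\epsilon)^2c^2}\right)\ge\tfrac12\,n^{1/\beta^+(c)}.\tag{7}$$

*Part 2.* Put $\lambda=(1-1/L)/c^2$ and $\rho=1-\lambda$. Choose $\sigma$ so that $2\sigma^2d=(c^2+1/\lambda)/2$. Let $q,x,z_1,\dots,z_{n-1}$ be independent with law $N(0,\sigma^2I)$. Put $s_j=\rho q+\sqrt{1-\rho^2}\,z_j$, and let the database consist of $x$ and the $s_j$.

We have $\mathbb E\|s_j-q\|^2=2\lambda\sigma^2d<1$ and $\mathbb E\|x-q\|^2=2\sigma^2d>c^2$, with gaps independent of $d$. For large $d$, all $s_j$ are near and $x$ is far with probability at least $0.99$. So we can fix the randomness of the scheme such that, with probability at least $0.6$, all $s_j$ are reported and $x$ is not.

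Let $u(q)$ be the probability, given $q$, that $s_1$ is unreported. By obliviousness, the events that the $s_j$ are reported are independent given $q$. Queries with $u(q)>3/(n-1)$ therefore contribute at most $e^{-3}<0.1$. Hence, with probability at least $1/2$, we have $u(q)\le3/(n-1)$ and $x$ is unreported.

Cover this event by at most $(2w)^k$ certificate sets $A\times B$, with $B$ restricted to such queries. Each satisfies $\Pr[s_1\in A,q\in B]\le3/(n-1)\le4/n$. By (F4), $\Pr[x\in A,q\in B]\le(4/n)^\lambda$. Thus
$$(2w)^k\ge\tfrac12(n/4)^\lambda\ge\tfrac14n^{1/c^2}.\qquad∎$$

### 4.3 Embedding in $\ell_\infty$

The *distortion* of an injective map is the product of its Lipschitz constant and that of its inverse.

**Theorem 7.**

1. ***Upper bound.** For $2\le c\le\sqrt{\ln n}$, every $n$-point Euclidean set embeds in $\ell_\infty^K$ with distortion at most $(1+6/\ln n)c$ and $K\le(\ln n)^{O(1)}n^{1/\beta(c)}$.*
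2. ***Lower bound.** For $60\le c\le\sqrt{\ln n}$, some $n$-point Euclidean set needs $K\ge\frac18n^{1/\beta^+(c)}$ for distortion $c$.*

*Proof.* For part 1, first fix a scale $R>0$. Run the scheme of Theorem 4(1) on $S/R$, with $r=\ell=1$, independently $\lceil L\rceil$ times. Since $nL^{-L}<1$, we can fix the runs so that each point of $S$, used as a query, is answered correctly at least once.

For each run, column and bit, form the set of points whose row holds that bit in that column. This gives $K_0=2w\lceil L\rceil$ sets. If $x,x'\in S$ and $\|x-x'\|>cR$, one of these sets $A$ satisfies
$$x\in A,\qquad\operatorname{dist}(x',A)>R.\tag{8}$$
Indeed, take a run that is correct for $x'$, and a column in which the row of $x$ mismatches the key of $x'$. Every point holding the same bit there is unreported, so it is not near $x'$.

We now combine the scales by a standard contraction argument. Put $\epsilon=1/L$ and $R_j=(1+\epsilon)^j$ for $j\in\mathbb Z$. Let $A_{j,1},\dots,A_{j,K_0}$ be the sets for scale $R_j$.

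Let $d_j$ be the shortest path pseudometric on $S$ in which pairs at distance at most $\epsilon R_j/n$ have length $0$, and other pairs keep their length. A simple path has fewer than $n$ edges, so
$$\|x-x'\|-\epsilon R_j\le d_j(x,x')\le\|x-x'\|.$$
Put $f_{j,i}(x)=\min(R_j,d_j(x,A_{j,i}))$, taking the distance to an empty set to be infinite. Let $M$ be the least integer with $(1+\epsilon)^M\ge4nc/\epsilon^2$, so that $M=O(L^2)$. Fix $x_0\in S$ and define $MK_0$ coordinates by
$$F_{u,i}(x)=\sum_{j\equiv u\ (\mathrm{mod}\ M)}\big(f_{j,i}(x)-f_{j,i}(x_0)\big).$$

Consider $F_{u,i}(x)-F_{u,i}(x')$ for a pair at distance $\Delta>0$. The terms with $R_j\ge n\Delta/\epsilon$ vanish. The largest remaining index contributes at most $\Delta$ in absolute value. Each lower index $j$ contributes at most $R_j$, and these bounds add up to at most $\epsilon\Delta/(2c)$. So the series converge and $F$ is $(1+\epsilon)$-Lipschitz.

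Next choose $j$ with $cR_j<\Delta\le cR_{j+1}$. It is the largest remaining index in its residue class. By (8), its term is at least $(1-\epsilon)R_j$ in absolute value for some $i$. The lower terms total at most $\epsilon\Delta/(2c)\le\epsilon R_j$. Hence
$$\|F(x)-F(x')\|_\infty\ge\frac{(1-2\epsilon)\Delta}{(1+\epsilon)c}.$$
The distortion is at most $(1+\epsilon)^2c/(1-2\epsilon)\le(1+6\epsilon)c$.

For part 2, take $S,\epsilon,\sigma,x,q$ as in the proof of Theorem 6(1). Scale the embedding $F$ to be $1$-Lipschitz, and extend each coordinate to a $1$-Lipschitz function on $\mathbb R^d$.

With probability at least $1/2$, (6) holds, and then $\|s(x)-s(q)\|>c$. In that case some coordinate has $|F_i(x)-F_i(q)|>1-2\epsilon$. The function $F_i(x)-F_i(q)$ has mean zero and is $\sqrt2$-Lipschitz in $(x,q)$. By (F3) and a union bound,
$$2Ke^{-(1-2\epsilon)^2/(4\sigma^2)}\ge\tfrac12.$$
Now apply (7). ∎

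## 5. Related work

LSH was introduced by Indyk and Motwani [2]. Its Euclidean query exponent is $1/c^2$ [3], which is optimal for data-independent families unless collision probabilities are tiny [4]. Andoni and Razenshteyn [5] lowered the exponent to $1/(2c^2-1)$ by adapting the hashing to the data. There the gain is a factor of about $2$, while in our problem it is unbounded as $c$ grows. Search without false negatives on a RAM has been studied by Pham and Pagh [6] and by Ahle [7]. The TCAM setting and the hash family used here are those of Shinde et al. [1].

The idea of deleting the endpoints of pairs stretched by a Gaussian projection, and chaining such pairs if there are too many, is due to Arora, Rao and Vazirani [8]. Duality and reweighting were used to obtain guarantees for every pair in [9, 20]. Chang, Naor and Ren [10] construct random zero sets for a class of spaces that includes $\ell_1$ and $\ell_2$. In terms of $n$ alone, their separation probability is $n^{-O(1/c^2)}$. Gaussian projections give an exponent of the same order for $\ell_2$; see Indyk [19].

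The closest geometric result we know of is by Spalding-Jamieson [11]. It gives the optimal average distortion of non-expansive maps from Euclidean point sets to the line, gaining a factor $\log\log n$ in squared distances over random projection. That is a gain of the same kind as ours, on average over pairs and at distortion close to $\sqrt{\log n}$. Theorems 4 and 7 apply to every query or pair and include constant $c$, where separation probabilities are polynomially small. They also attain the optimal leading constant in the exponent.

Lemma 2 uses Ball's Markov type inequality [12]. Entropy increments of random walks have been compared with displacement before, for example by Benjamini, Duminil-Copin, Kozma and Yadin [13].

The lower bounds use standard tools: rectangle covers, concentration and reverse hypercontractivity. Lee, Mendel and Naor [14, Proposition 4.2] used concentration to show that the $n$-point Hamming cube needs dimension $n^{\Omega(1/c^2)}$ in $\ell_\infty$. Theorem 7(2) is the same argument on a Euclidean net, and we claim no novelty for that method. Their bound also shows that the gain of $\ln c$ in Theorem 7(1) is impossible for subsets of $\ell_1$.

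## 6. Conclusion

For total recall with $r$ rows per point and $\ell$ lookups, the optimal exponent of the TCAM width is $(1+o(1))/(2r\ell c^2\ln c)$ as $c$ grows. The original TLSH family attains it once each point is placed in a suitable table. In high dimension, no oblivious encoding does.

The exact exponent at a fixed $c$ remains open, since $\beta$ and $\beta^+$ agree only in their leading term. We have not optimized the polylogarithmic factors, and the bounds are not predictions for present hardware. Finally, the lower bounds assume that each row names one point. They do not cover hybrid structures in which a row points to a list of points held in ordinary memory.
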